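\documentclass[oneside]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Rs}{R_\star}
\newcommand{\op}{o_{\P}(1)}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Fisher zeros of mixed spherical models]{Extensively many Fisher zeros at low temperature in two classes of mixed spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the zeros of the partition function of mixed spherical $p$-spin models, without external field, at complex inverse temperature. If the even mixture coefficients decay exponentially but not faster, we prove that every disc centered on the low temperature axis contains order $N$ zeros, whatever the form of replica symmetry breaking. This includes full-RSB models whose real free energy is analytic at low temperature. For non-pure 1-RSB models satisfying an explicit tangency condition, we prove that a small disc of radius $\epsilon$ contains order $\epsilon^2N$ zeros. The condition holds at every temperature below the critical one for mixtures of degrees $p$ and $p+1$, $p\ge3$. For every mixture, the distribution of the zeros is self-averaging.
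\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the complex zeros of the partition function of spherical spin glasses near the low temperature part of the real axis. Let $\Sp$ be the unit sphere of $\R^N$, with uniform probability measure $d\sigma$. Let $J^{(p)}\in(\R^N)^{\otimes p}$, $p\geq2$, have i.i.d. standard Gaussian entries. Given constants $\gamma_p\ge0$, the \emph{Hamiltonian} and the \emph{mixture} are
\begin{equation}\label{eq:H}
H_N(\sigma)=\sum_{p\ge2}\gamma_pH_N^{(p)}(\sigma),\qquad
H_N^{(p)}(\sigma)=\sqrt N\,\langle J^{(p)},\sigma^{\otimes p}\rangle,\qquad
\nu(t)=\sum_{p\ge2}\gamma_p^2t^p .
\end{equation}
Thus $\E H_N(\sigma)H_N(\tau)=N\nu(\sigma\cdot\tau)$. We always assume that $\limsup\gamma_p^{1/p}<1$ and $\nu(1)=1$. The model is \emph{pure} if $\nu$ is a monomial. The partition function
\[
Z_N(\beta)=\int_{\Sp}e^{\beta H_N(\sigma)}\,d\sigma,\qquad\beta\in\C,
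\]
is entire, and its zeros are called \emph{Fisher zeros}. We write $\cN_N(a,\epsilon)$ for their number, with multiplicity, in the disc $D(a,\epsilon)=\{|\beta-a|<\epsilon\}$. For real $b>0$, let $G_b$ be the Gibbs measure and $f(b)=\lim\frac1N\E\log Z_N(b)$ the free energy. The critical inverse temperature is $\beta_c=\sup\{b:f(b)=b^2/2\}$.

Ben Arous, Subag and Zeitouni \cite{BSZ} proved that, for mixtures close to pure and at very low temperature, the Gibbs measure lives on bands around critical points of $H_N$ on a sphere whose radius depends on the temperature. The relevant points at two different temperatures are nearly orthogonal, so these models exhibit temperature chaos. The pure models do not \cite{Sub17}. Other results on temperature chaos appear in \cite{CP17,AL}.

Chaos suggests that such a mixed model changes its equilibrium states at \emph{every} low temperature, although $f$ may be analytic there. In the theory of Yang and Lee, a phase transition is a point of the real axis at which zeros accumulate. One is led to ask whether the whole spin glass phase consists of transitions in this sense. Obuchi and Takahashi \cite{OT} studied this question with the replica method. They predicted that the zeros have no density in the spin glass phase of the pure spherical models, and have a positive two-dimensional density, reaching the real axis, in mixed models with one step of replica symmetry breaking (1-RSB).

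The zeros are well understood for the random energy model \cite{Der,KK}, where they have no density inside the frozen phase. For $p$-spin models, Bencs, Liu and Regts \cite{BLR} bounded the number of zeros in the second moment regime, and the range up to $\beta_c$ is studied in \cite{ZCE}. The pure spherical $2$-spin model is treated in \cite{SSK}. We know of no earlier proof that a mixed $p$-spin model has order $N$ zeros near a point of $(\beta_c,\infty)$. Our goal is to prove this for two classes of mixtures.

\subsection{Main results}
An event holds \emph{with high probability} if its probability tends to $1$ as $N\to\infty$. The first class is defined by the decay of the coefficients alone.

\medskip\noindent\textbf{Condition S.} $\liminf_{p\to\infty,\ p\text{ even}}\gamma_p^{1/p}>0$.\medskip

Every mixture has arbitrarily small perturbations that satisfy Condition S: add $\lambda\sum_{p\geq2}2^{-p}t^p$ and normalize. The condition involves no assumption on the Parisi measure.

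\begin{thm}\label{thm:S}(Zeros along the whole low temperature axis)
Assume Condition S. For every $a\ge\beta_c$ and $\epsilon>0$ there exists $c>0$ such that
\[
\lim_{N\to\infty}\P\{\cN_N(a,\epsilon)\ge cN\}=1 .
\]
\end{thm}

Theorem \ref{thm:S} reaches beyond the models in which chaos is expected. Take $\nu''(t)$ proportional to $(1-\lambda t)^{-1}$, with $0<\lambda<1$. Condition S holds, and $(\nu'')^{-1/2}$ is concave. By the criterion \eqref{eq:psi} below, for $b>\beta_c$ the Parisi measure is supported on a full interval $[0,q]$, where $b(1-q)\sqrt{\nu''(q)}=1$, and
\[
f(b)=b\int_0^q\sqrt{\nu''(t)}\,dt+\frac12\log(1-q)+\frac{b^2}2\big(1-\nu(q)-(1-q)\nu'(q)\big).
\]
This function is real analytic on $(\beta_c,\infty)$. For full-RSB spherical models of this kind, Rizzo \cite{Riz} predicted the absence of temperature chaos, and Subag \cite{Sub24} showed that chaos cannot be detected at the level of free energies. The zeros are nevertheless extensive near every low temperature.

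The second class contains finite mixtures, and for it we determine the order of the number of zeros in small discs.

\medskip\noindent\textbf{Condition T at $a$.} The model is not pure, and there exist $y>0$ and $0<q<1<r$, with $r$ smaller than the radius of convergence of $\nu$, such that $a(1-q)=y(r-q)$ and the function
\begin{equation}\label{eq:g}
g(t)=y^2\nu(t)+\frac tr+\log\Big(1-\frac tr\Big),\qquad 0\le t<r,
\end{equation}
is nonpositive, vanishes only at $0$ and $q$, and satisfies $g''(0)<0$ and $g''(q)<0$.\medskip

In words, the Hamiltonian extended to the larger sphere of radius $\sqrt r$ has a discontinuous transition at inverse temperature $y$. We will see that the original model is then 1-RSB at $a$, with overlap $q$.

\begin{thm}\label{thm:T}(Two-dimensional density at the real axis)
Assume Condition T at $a$. There exist $c,\epsilon_0>0$ such that for every $\epsilon\in(0,\epsilon_0)$,
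\[
\lim_{N\to\infty}\P\big\{c\,\epsilon^2N\le\cN_N(a,\epsilon)\le2\epsilon^2N\big\}=1 .
\]
\end{thm}

\begin{prop}\label{prop:ex}
Let $p\ge3$. Condition T holds at every $a>\beta_c$ in each of the following cases.
\begin{enumerate}
\item $\nu(t)=(1-\lambda)t^p+\lambda t^{p+1}$, with $0<\lambda<1$.
\item $\nu(t)=(1-\lambda)t^p+\lambda\tilde\nu(t)$, where $\tilde\nu\ne t^p$ is a fixed polynomial mixture and $\lambda>0$ is small enough.
\end{enumerate}
\end{prop}

In particular, for the $3+4$ model the positivity of the density predicted in \cite{OT} holds at every temperature below the critical one, in the sense of Theorem \ref{thm:T}. Both theorems use the following general result. Put $u_N=\frac1N\log|Z_N|$.

\begin{thm}\label{thm:SA}(Self-averaging)
Let $\nu$ be any mixture. Every sequence of dimensions tending to infinity has a subsequence along which $u_N$ converges in probability, in $L^1_{\rm loc}(\C)$, to a nonrandom subharmonic function $u$. Along it, $\frac1N$ times the counting measure of the zeros converges vaguely, in probability, to $\fm=\frac1{2\pi}\Delta u$. Moreover, $u=f$ on $(0,\infty)$, and
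\begin{equation}\label{eq:upper}
\fm\big(\overline{D(a,s)}\big)\le s^2/\log2\qquad\text{whenever }0<2s<a .
\end{equation}
\end{thm}

\begin{rem}
We do not identify $u$ off the real axis, nor prove that it is independent of the subsequence. Our lower bounds do not cover mixtures that satisfy neither condition, or Ising spins.
\end{rem}

\section{Outline of proofs}

\subsection{Filters}
If the zeros have no density in a disc, then $u$ is harmonic there. We compare $Z_N$ with a \emph{filtered} partition function
\[
S_N(\beta)=\int\Pi(\sigma)e^{\beta H_N(\sigma)}d\sigma ,
\]
where $\Pi\geq0$ is a $k$-th power, $k\approx\eta N$, which favors the states that are relevant at a given real temperature. Suppose that
\begin{equation}\label{eq:key}
|S_N(\beta)|\le C^ke^{Nu(\beta)+o(N)},\qquad\text{with $C$ independent of }\eta .
\end{equation}
Then $\frac1k(\log|S_N|-Nu)$ is subharmonic and bounded above. On the real axis, it measures how well the selected states survive a change of temperature. A subharmonic function that is bounded above cannot drop abruptly along a line (Lemma \ref{lem:hopf}). The states would therefore have to move regularly with the temperature, and we show that they do not.

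The main difficulty is \eqref{eq:key}. At complex $\beta$, cancellations among exponentially many states might make $Z_N$ much smaller than the contribution of one of them. We rule this out in two different ways.

\subsection{Interactions of very high degree}
Under Condition S we take $\Pi(\sigma)=\int(\sigma\cdot\tau)^k\,dG_a(\tau)$. The corresponding $S_N$ is a derivative of $Z_N$ in the couplings $J^{(k)}$. Up to a negligible error, $Z_N$ is a polynomial of bounded degree in these couplings, and \eqref{eq:key} follows from anti-concentration.

At real temperatures, let $Q(a,b)$ be the largest overlap between $G_a$ and $G_b$ that has no exponential cost. We show that, on a suitable interval, $Q(a,b)\le\min\{Q(a,a),Q(b,b)\}$, while $a\mapsto Q(a,a)$ is one-to-one. Hence $Q$ has at least a corner on the diagonal. A corner already suffices for a contradiction, which is why chaos is not needed.

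\subsection{Planting from a larger sphere}
Under Condition T we add to $H_N$ a spike of strength $t$, located on the sphere of radius $\sqrt r$. The use of spheres of other radii is suggested by \cite{BSZ}, where the radii are smaller than $1$. For $t<y$ the spike is undetectable, so the spiked model obeys the same upper bound $e^{Nu+o(N)}$. A $k$-th finite difference in $t$ is a filter, and it satisfies \eqref{eq:key} with $C=2$. At $t=y$ the spike creates an equilibrium state for the inverse temperature $a$. By varying $r$, we show that in a non-pure model this state loses free energy of order $(b-a)^2$ at a nearby $b$.

\section{Real temperatures: notation and known results}\label{sec:real}

Constants never depend on $N$, and $\op$ denotes a quantity tending to $0$ in probability. By \cite[Appendix B]{BSZ},
\begin{equation}\label{eq:sup}
\E\max_{\Sp}|H_N^{(p)}|\le CN\sqrt p,\qquad
\max_{\|\sigma\|\le1}\big(|H_N(\sigma)|+\|\nabla H_N(\sigma)\|\big)\le CN\ \text{ with high probability.}
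\end{equation}
We use freely the Gaussian concentration of free energies at real temperature.

For $s\in[0,1)$ and a probability measure $\mu$ on $[s,\hat q]$, $\hat q<1$, put $\hat\mu(t)=\int_t^1\mu[s,v]\,dv$ and
\begin{equation}\label{eq:CS}
\mathcal P_{b,s}(\mu)=\frac12\Big[b^2\int_s^1\nu'(t)\mu[s,t]\,dt+\int_s^{\hat q}\frac{dt}{\hat\mu(t)}+\log(1-\hat q)\Big],\qquad f(b,s)=\min_\mu\mathcal P_{b,s}(\mu).
\end{equation}
The minimizer is unique. A measure $\mu$ is the minimizer if and only if it is supported on the set where
\begin{equation}\label{eq:psi}
\psi(t)=\int_s^t\Big(b^2\nu'(v)-\int_s^v\frac{dw}{\hat\mu(w)^2}\Big)dv
\end{equation}
attains its maximum over $[s,1)$. The Crisanti--Sommers formula states that $f(b)=f(b,0)$; see \cite{Tal,Che} for these facts. The minimizer for $s=0$ is the Parisi measure $\mu_b$. For $b>\beta_c$ we have $\mu_b\ne\delta_0$.

Fix $\bn\in\Sp$. Up to a random constant of order $\sqrt N$, the restriction of $H_N$ to the section $\{\sigma\cdot\bn=R\}$ is a spherical model with mixture $\nu(R^2+(1-R^2)t)-\nu(R^2)$, whose linear term is an external field. Apply the Crisanti--Sommers formula to it, add the volume term $\frac12\log(1-R^2)$, and use \eqref{eq:sup}. For continuous $V$ and any nondegenerate closed interval $B\subset[-1,1]$, this gives
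\begin{equation}\label{eq:band}
\frac1N\log\int_{\sigma\cdot\bn\in B}e^{bH_N(\sigma)+NV(\sigma\cdot\bn)}d\sigma=\sup_{R\in B}\{V(R)+f(b,R^2)\}+\op ,
\end{equation}
where $f(b,1)=-\infty$.

The free energy is convex in the variables $b\gamma_p$, and by \eqref{eq:CS} it is a minimum of smooth functions of them. It is therefore continuously differentiable. Put $m_p(b)=\int t^p\,d\mu_b$. If $\gamma_p>0$, it follows that $m_p$ is continuous and, by Chernoff's bound, that for every $\delta>0$ there is $c>0$ such that
\begin{equation}\label{eq:energy}
G_b\big\{|N^{-1}H_N^{(p)}(\sigma)-b\gamma_p(1-m_p(b))|>\delta\big\}\le e^{-cN}\quad\text{with high probability.}
\end{equation}
Formula \eqref{eq:CS} also shows that $f(b)-b^2/2$ is concave.

Finally, for $0<q\le1$, the limit $E(q)$ of $\frac1N\max_{\|m\|^2=q}H_N(m)$ is given by \cite{CS,JT}
\begin{equation}\label{eq:GS}
E(q)=\inf_\chi\mathcal Q_q(\chi),\qquad\mathcal Q_q(\chi)=\frac12\int_0^q\Big(\nu''(t)\chi(t)+\frac1{\chi(t)}\Big)dt,
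\end{equation}
where $\chi$ ranges over the positive, concave, nonincreasing functions on $[0,q]$.

\section{Self-averaging: proof of Theorem \ref{thm:SA}}

The function $u_N(\beta)$ is not Lipschitz in the disorder, so Gaussian concentration does not apply. We combine localization with the Remez inequality instead, as Nazarov, Sodin and Volberg did for analytic functions on a ball \cite{NSV}. Both tools are recalled in Appendix \ref{sec:aux}.

\begin{lem}\label{lem:01}
For every $\beta\in\C$, $\epsilon>0$ and bounded real sequence $x_N$,
\[
\P\{u_N(\beta)\le x_N\}\cdot\P\{u_N(\beta)\ge x_N+\epsilon\}\to0 .
\]
\end{lem}

\begin{proof}
Suppose that both probabilities exceed $2\delta>0$ for infinitely many $N$. By \eqref{eq:sup}, removing the terms with $p>N^2$ changes $Z_N(\beta)$ by at most $e^{-cN^2}$ with high probability. We remove them, so that the disorder is a standard Gaussian vector in some $\R^n$. The open sets
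\[
A=\{|Z_N(\beta)|<2e^{Nx_N},\ \max_{\Sp}|H_N|<CN\},\qquad B=\{|Z_N(\beta)|>\tfrac12e^{N(x_N+\epsilon)}\}
\]
then have Gaussian measure larger than $\delta$.

Apply the localization lemma to $(1_A-\delta)\varphi$ and $(1_B-\delta)\varphi$, where $\varphi$ is the Gaussian density. We obtain a segment, and a probability measure $\pi$ on it with $\pi(A),\pi(B)>\delta$, whose density is the product of $\varphi$ and a log-concave function. Its variance $v^2$ is at most $1$, and its density is at most $1/v$. Let $L$ be the interval of half-length $v\sqrt{2/\delta}$ around the mean of $\pi$. By Chebyshev's inequality, $L$ meets $B$, and $A\cap L$ has length at least $\delta v/2$.

Moving the disorder by a distance $s$ changes $H_N$ by at most $s\sqrt N$, uniformly on $\Sp$. Let $P$ be the Taylor polynomial of $Z_N(\beta)$ along $L$, at a point of $A\cap L$, of degree $d=\lceil N/\sqrt{\log N}\rceil$. On $L$,
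\[
|Z_N(\beta)-P|\le e^{CN}\frac{(C\sqrt N)^{d+1}}{(d+1)!}\le e^{-N\sqrt{\log N}/3}
\]
for large $N$. By \eqref{eq:remez}, $\max_L|P|\le C(\delta)^d\cdot3e^{Nx_N}=e^{Nx_N+o(N)}$. This is impossible, since $L$ meets $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SA}]
With high probability, $u_N$ belongs to the family of subharmonic functions that vanish at $0$ and are bounded above by $C|\beta|$. This family is relatively compact in $L^1_{\rm loc}(\C)$ \cite[Section 3.2]{Hor}, so the laws of $u_N$ are tight. Let $u_N'$ be an independent copy of $u_N$. By Lemma \ref{lem:01}, for every $\beta$ and $K$,
\[
\max\{u_N(\beta),-K\}-\max\{u_N'(\beta),-K\}=\op .
\]
By Fubini's theorem the same holds in $L^1_{\rm loc}$. Hence every limit law is a point mass at some $u$. The statement about the zeros follows by taking Laplacians.

Since $|Z_N(\beta)|\le Z_N(\re\beta)$, we have $u(\beta)\le f(\re\beta)$ for $\re\beta>0$. The sub-mean inequality on small discs gives
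\begin{equation}\label{eq:pointwise}
u_N(\beta)\le h+\op\qquad\text{for every }\beta\in\C\text{ and every real }h\ge u(\beta).
\end{equation}
In particular $u\geq f$, and so $u=f$, on $(0,\infty)$. Jensen's formula and the concavity of $f(b)-b^2/2$ now yield
\[
\fm\big(\overline{D(a,s)}\big)\log2\le\frac1{2\pi}\int_0^{2\pi}\big(f(a+2s\cos\theta)-f(a)\big)d\theta\le s^2 .\qedhere
\]
\end{proof}

\section{Slowly decaying mixtures: proof of Theorem \ref{thm:S}}

Throughout this section we assume Condition S. We fix a limit $u$ as in Theorem \ref{thm:SA}, and $N$ runs along the corresponding subsequence. We also fix a nondegenerate compact interval $I\subset(\beta_c,\infty)$. For $\eta\in\{2^{-j}:j\ge1\}$ put
\[
k=2\lceil\eta N/2\rceil,\qquad T_N(\beta)=\int_{\Sp}\sigma^{\otimes k}e^{\beta H_N(\sigma)}d\sigma .
\]

\begin{lem}\label{lem:nocancel}(No cancellation)
For every $\beta\in\C$, every $\eta$ and every $K>0$, with high probability,
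\[
|\beta|\gamma_k\sqrt N\,\|T_N(\beta)\|\le N|Z_N(\beta)|+e^{-KN}.
\]
\end{lem}

Write $\langle\cdot\rangle_{a,b}$ for the average over $(\sigma,\tau)\sim G_a\otimes G_b$. On the event in \eqref{eq:sup}, the function $\frac1k\log\langle(\sigma\cdot\tau)^k\rangle_{a,b}$ is bounded and Lipschitz on $I^2$, with constants depending on $\eta$. It also concentrates around its mean. Passing to a further subsequence, we may assume that for every $\eta$,
\begin{equation}\label{eq:lambda}
\frac1k\log\langle(\sigma\cdot\tau)^k\rangle_{a,b}\longrightarrow\lambda_\eta(a,b)\quad\text{in probability, uniformly on }I^2,
\end{equation}
where $\lambda_\eta$ is nonrandom, symmetric and continuous. By H\"older's inequality, $\lambda_\eta$ decreases as $\eta\downarrow0$. Define
\[
Q(a,b)=\lim_{\eta\downarrow0}e^{\lambda_\eta(a,b)},\qquad q(a)=Q(a,a).
\]
These functions are upper semicontinuous. The next two lemmas describe them.

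\begin{lem}\label{lem:min}
There is a nondegenerate compact interval $I'\subset I$ such that $\inf_{I'}q>0$ and
\[
Q(a,b)\le\min\{q(a),q(b)\}\qquad\text{for all }a,b\in I'.
\]
\end{lem}

\begin{lem}\label{lem:inj}
The function $q$ is one-to-one on $I$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:S}, assuming the lemmas}
Suppose that the theorem fails for the disc $D=D(a_0,\epsilon)$. Then for every $c>0$ some limit in Theorem \ref{thm:SA} has $\fm(D)\le c$. The set of limits is compact in $L^1_{\rm loc}$, so one of them has $\fm(D)=0$. We take $u$ to be this limit, which is harmonic in $D$, and we choose $I\subset D\cap(\beta_c,\infty)$.

Let $I'$ be as in Lemma \ref{lem:min}, and put $\ell=\log q$, a bounded function on $I'$. Choose $\rho>0$ and an interval $I''$ of length $\rho/4$ such that for each $a\in I''$ the closed disc $\overline{D(a,\rho)}$ lies in $D$ and has its real diameter in $I'$. For $a\in I''$ define
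\[
S_N(\beta)=\int\Big(\int(\sigma\cdot\tau)^kdG_a(\tau)\Big)e^{\beta H_N(\sigma)}d\sigma,\qquad
\phi_N=\frac1k\big(\log|S_N|-Nu\big).
\]
The function $\phi_N$ is subharmonic in $D$, and $|S_N|\le\|T_N\|$. By Condition S there is $A\geq 1$ such that $\gamma_k\ge e^{-(A-1)k}$ for all large even $k$. Lemma \ref{lem:nocancel}, \eqref{eq:pointwise} and Lemma \ref{lem:unif} show that, with high probability,
\[
\phi_N\le A\quad\text{on }\overline{D(a,\rho)} .
\]
For real $b$ we have $S_N(b)=Z_N(b)\langle(\sigma\cdot\tau)^k\rangle_{b,a}$ and $u(b)=f(b)$. Thus $\phi_N(b)\to\lambda_\eta(b,a)$ in probability, uniformly on the diameter.

Let $M_\eta=\max_{|b-a|\le\rho}\lambda_\eta(b,a)$. Apply Lemma \ref{lem:hopf} to $\phi_N$ minus its maximum on the diameter, and let $N\to\infty$. For $0<s\le\rho/4$ we obtain
\[
c_0s\int_{s\le|b-a|\le\rho/4}\frac{M_\eta-\lambda_\eta(b,a)}{(b-a)^2}\,db\le\frac{(A-M_\eta)s}{c_0\rho}+M_\eta-\lambda_\eta(a,a).
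\]
As $\eta\downarrow0$, $M_\eta$ decreases to $\max_{|b-a|\le\rho}\log Q(b,a)$, which equals $\ell(a)$ by Lemma \ref{lem:min}. Also $\lambda_\eta(a,a)\to\ell(a)$. We use Fatou's lemma, divide by $s$, and let $s\to0$. Since $\log Q(b,a)\le\min\{\ell(a),\ell(b)\}$, the result is
\[
\int_{I''}\frac{(\ell(a)-\ell(b))_+}{(b-a)^2}\,db\le C,\qquad\text{uniformly in }a\in I''.
\]
Integrating in $a$ and symmetrizing gives
\[
\int_{I''}\int_{I''}\frac{|\ell(a)-\ell(b)|}{(a-b)^2}\,da\,db<\infty .
\]
Such a function is constant almost everywhere, as in \cite{Bre}. Indeed, let $\omega(s)$ be the $L^1$ norm of $\ell(\cdot+s)-\ell$ on a compact subinterval of the interior of $I''$. Then $\omega(s)/s^2$ is integrable near $0$, so $\omega(s)/s\to0$ along a sequence, and the distributional derivative of $\ell$ vanishes. This contradicts Lemma \ref{lem:inj}.\qed

\subsection{Proof of Lemma \ref{lem:nocancel}}
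Let $\nabla$ denote the gradient in $J^{(k)}$, so that $\nabla Z_N(\beta)=\beta\gamma_k\sqrt N\,T_N(\beta)$. For a fixed integer $d$ put
\[
P=\int e^{\beta(H_N-\gamma_kH_N^{(k)})}\sum_{j=0}^d\frac{(\beta\gamma_kH_N^{(k)})^j}{j!}\,d\sigma .
\]
Since $\gamma_k$ decays exponentially, \eqref{eq:sup} gives $\gamma_k\max|H_N^{(k)}|\le e^{-c\eta N}$ with high probability. If $d=d(\beta,\eta,K)$ is large enough, then with high probability both $|Z_N(\beta)-P|$ and $\|\nabla Z_N(\beta)-\nabla P\|$ are at most $e^{-(K+1)N}$.

Condition on the couplings of all other degrees. Then $P$ is a polynomial of degree at most $d$ in the Gaussian vector $J^{(k)}$. Let $\|P\|_2$ be its conditional $L^2$ norm. The Hermite expansion gives $\E\|\nabla P\|^2\le d\|P\|_2^2$, so $\|\nabla P\|\le\sqrt N\|P\|_2$ except with probability $d/N$. By \eqref{eq:CW}, $\|P\|_2\le\sqrt N|P|$ except with probability $CdN^{-1/2d}$. Hence $\|\nabla P\|\le N|P|$ with high probability, and the lemma follows.\qed

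\subsection{Coupled temperatures}\label{sec:coupled}
Lemmas \ref{lem:min} and \ref{lem:inj} rest on an identity for two coupled replicas. It comes from Gaussian integration by parts, like the two-temperature identities of Chen and Panchenko \cite{CP13}, but here it is applied after a tilt of small exponential cost.

By Markov's inequality and \eqref{eq:lambda}, for each $\delta>0$ there is $c>0$ such that
\begin{equation}\label{eq:tail}
G_a\otimes G_b\{|\sigma\cdot\tau|>Q(a,b)+\delta\}\le e^{-cN}\quad\text{with high probability.}
\end{equation}
If $p$ is even and $\gamma_p>0$, then \eqref{eq:energy} and integration by parts give $\E\langle(\sigma\cdot\tau)^p\rangle_{a,a}\to m_p(a)$. Hence $m_p(a)\le q(a)^p$. Letting $p\to\infty$, we find
\begin{equation}\label{eq:supp}
\operatorname{supp}\mu_a\subset[0,q(a)],\qquad 0<q(a)<1 .
\end{equation}
Here $q(a)>0$ because $\mu_a\ne\delta_0$. The bound $q(a)<1$ holds because, on the event in \eqref{eq:sup}, the set $\{|\sigma\cdot\tau|>1-\delta\}$ has Gibbs measure at most $e^{CN}(2\delta)^{N/2}$.

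Fix $a,b\in I$ with $Q=Q(a,b)>0$. Let $\Gamma$ be the probability measure on $\Sp^2$ proportional to $(\sigma\cdot\tau)^k\,dG_a(\sigma)\,dG_b(\tau)$. We consider the limit $N\to\infty$, followed by $\eta\to0$. Since $\lambda_\eta\ge\log Q$,
\begin{equation}\label{eq:dens}
\frac{d\Gamma}{d(G_a\otimes G_b)}\le\Big(\frac{|\sigma\cdot\tau|}{Q-\op}\Big)^k .
\end{equation}
In particular the density is at most $e^{C\eta N}$ with high probability. So an event that involves finitely many samples, and is exponentially unlikely under the Gibbs measures, is negligible under $\Gamma$ in our limit. This applies to \eqref{eq:energy} and \eqref{eq:tail}. Together with \eqref{eq:dens}, it also shows that $|\sigma\cdot\tau|\to Q$ under $\Gamma$.

Let $(\sigma^l,\tau^l)_{l\ge1}$ be independent samples from $\Gamma$. Along a diagonal sequence of pairs $(N,\eta)$, their overlaps converge in law under $\E\Gamma^{\otimes\infty}$. Denote by $X$, $X'$ and $Y$ the limits of $|\sigma^1\cdot\sigma^2|$, $|\tau^1\cdot\tau^2|$ and $|\sigma^1\cdot\tau^2|$. By \eqref{eq:tail}, almost surely
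\begin{equation}\label{eq:XY}
X\le q(a),\qquad Y\le Q .
\end{equation}
Let $p$ be even with $\gamma_p>0$. Integration by parts gives
\[
\frac1N\,\E\int H_N^{(p)}(\sigma)\,d\Gamma\longrightarrow\gamma_p\big[a(1-\E X^p)+b(Q^p-\E Y^p)\big].
\]
By \eqref{eq:energy}, and the uniform integrability of $\max|H_N^{(p)}|/N$, the limit also equals $a\gamma_p(1-m_p(a))$. The same argument applies to $\tau$. Therefore
\begin{equation}\label{eq:id}
a\,\E X^p+b\,\E Y^p=a\,m_p(a)+bQ^p,\qquad b\,\E X'^p+a\,\E Y^p=b\,m_p(b)+aQ^p .
\end{equation}
The Cauchy--Schwarz inequality, applied to the tensors $\int\sigma^{\otimes p}d\Gamma$ and $\int\tau^{\otimes p}d\Gamma$, gives
\begin{equation}\label{eq:cs}
(\E Y^p)^2\le\E X^p\,\E X'^p .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:min}]
We first check that $\mu_a\ne\delta_v$ for $v>0$. Otherwise the function in \eqref{eq:psi} satisfies $\psi'(t)=a^2\nu'(t)-t/(1-v)^2$ on $[0,v]$. This is strictly convex and vanishes at $0$ and at $v$. Hence $\psi(v)<\psi(0)$, a contradiction.

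Fix an even $p_0$ with $\gamma_{p_0}>0$. By the previous paragraph and \eqref{eq:supp}, $m_{p_0}<q^{p_0}$ on $I$. Since $q$ is upper semicontinuous, it has a point of continuity in the interior of $I$. Around that point there is an interval $I'$ with
\begin{equation}\label{eq:gap}
\sup_{I'}m_{p_0}<\inf_{I'}q^{p_0}.
\end{equation}

Let $a,b\in I'$, and suppose that $Q=Q(a,b)>q(a)$. Divide the first identity in \eqref{eq:id} by $Q^p$, and let $p\to\infty$ through even values. By \eqref{eq:supp} and \eqref{eq:XY} we get $\P\{Y=Q\}=1$. The identities \eqref{eq:id} then read $\E X^{p_0}=m_{p_0}(a)$ and $\E X'^{p_0}=m_{p_0}(b)$. By \eqref{eq:cs} and \eqref{eq:gap},
\[
Q^{2p_0}\le m_{p_0}(a)\,m_{p_0}(b)<q(a)^{2p_0},
\]
a contradiction. Thus $Q(a,b)\le q(a)$, and by symmetry $Q(a,b)\le q(b)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inj}]
We use many replicas and their barycenter, following Subag's approach to the TAP free energy \cite{Sub24}. Take $b=a$ above, and write $q=q(a)$. By symmetry $X$ and $Y$ have the same law, so \eqref{eq:id} becomes $2\E X^p=m_p(a)+q^p$. Letting $p\to\infty$ gives $\P\{X=q\}\ge1/2$.

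By the Dovbysh--Sudakov theorem \cite[Chapter 1]{Pan}, the limits of $\sigma^l\cdot\sigma^{l'}$, $l\ne l'$, can be represented as $h_l\cdot h_{l'}$, where the $h_l$ are independent samples from a random measure on a Hilbert space. Since $X\le q$, this measure is supported on $\{\|h\|^2\le q\}$. The event $X=q$ then forces $h_1=\pm h_2$ and $\|h_1\|^2=q$. So, with positive probability, the measure has an atom of squared norm $q$.

Fix $n\ge2$ and $\delta>0$, and let $\mathcal A\subset\Sp^n$ be the set of $n$-tuples whose pairwise overlaps are all within $\delta$ of $q$. By the above and \eqref{eq:dens}, along the diagonal sequence and with probability bounded away from $0$,
\begin{equation}\label{eq:multi}
\int_{\mathcal A}e^{a\sum_lH_N(\sigma^l)}\,d\sigma^1\cdots d\sigma^n\ge e^{nNf(a)-o(N)} .
\end{equation}

We now bound this integral from above. In the following estimates we omit errors that vanish as $\delta\to0$ for fixed $n$. For a tuple in $\mathcal A$, let $m=\frac1n\sum_l\sigma^l$. Then $\|m\|^2$ and $\sigma^l\cdot m$ are equal to $q_n=q+(1-q)/n$. With high probability, $H_N(m)\le N(E(q_n)+o(1))$ for all such $m$. The Gaussian variable $\sum_l(H_N(\sigma^l)-H_N(m))$ has variance
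\[
N\big[n+n(n-1)\nu(q)-n^2\nu(q_n)\big]=N\big[n\nu_q+O(1)\big],\qquad\nu_q:=1-\nu(q)-(1-q)\nu'(q).
\]
The volume of $\mathcal A$ is governed by the determinant of the Gram matrix, and equals $\exp N[\frac n2\log(1-q)+O(\log n)]$. Apply Markov's inequality to the integral over $\mathcal A$ of $\exp\{a\sum_l(H_N(\sigma^l)-H_N(m))\}$, and compare with \eqref{eq:multi}. Letting $\delta\to0$ and then $n\to\infty$, we obtain
\[
f(a)\le aE(q)+\tfrac12\log(1-q)+\tfrac12a^2\nu_q .
\]

On the other hand, let $\chi_a$ be the restriction of $a\hat\mu_a$ to $[0,q]$. By \eqref{eq:supp} we may take $\hat q=q$ in \eqref{eq:CS}, and $\chi_a(q)=a(1-q)$. An integration by parts gives
\[
f(a)=a\,\mathcal Q_q(\chi_a)+\tfrac12\log(1-q)+\tfrac12a^2\nu_q .
\]
Hence $\chi_a$ attains the infimum in \eqref{eq:GS}. Since $\mathcal Q_q$ is strictly convex, $\chi_a$ is determined by $q$. So is $a=\chi_a(q)/(1-q)$.
\end{proof}

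\section{Planted states: proofs of Theorem \ref{thm:T} and Proposition \ref{prop:ex}}

Put $\Upsilon(s)=-s-\log(1-s)$. For $r'>0$ smaller than the radius of convergence of $\nu$, define
\begin{equation}\label{eq:y}
y(r')^2=\inf_{0<s<1}\frac{\Upsilon(s)}{\nu(r's)} .
\end{equation}
For $t\geq0$, consider the spiked Hamiltonian
\begin{equation}\label{eq:spike}
H_N(\sigma)+tN\nu\big(\sqrt{r'}\,\sigma\cdot\bn\big).
\end{equation}
It is obtained by shifting each $J^{(p)}$ by $t\sqrt N\gamma_p(\sqrt{r'}\,\bn)^{\otimes p}$. Let $\P_{t,r'}$ be the law of the shifted disorder when $\bn$ is uniform on $\Sp$. By rotation invariance, the law of the spiked partition function is the same for every fixed $\bn$.

\begin{lem}\label{lem:contig}
If $0\le t<y(r')$ and $\P(\mathcal E_N)\to0$, then $\P_{t,r'}(\mathcal E_N)\to0$.
\end{lem}

In particular, the real free energy of \eqref{eq:spike} is $f$ when $t<y(r')$. Letting $t\uparrow y(r')$ in \eqref{eq:band}, we get
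\begin{equation}\label{eq:ineq}
b\,y(r')\,\nu(\sqrt{r'}R)+f(b,R^2)\le f(b)\qquad\text{for all }b>0,\ |R|<1 .
\end{equation}

Assume now Condition T at $a$. It says that $y(r)=y$, that the infimum in \eqref{eq:y} for $r'=r$ is attained only at $s=q/r$, that this minimum is nondegenerate, and that it is not approached as $s\to0$. Define
\[
F(b,R)=by\,\nu(\sqrt rR)+f(b,R^2),\qquad\Rs=q/\sqrt r .
\]
Thus $F(b,R)\le f(b)$ is the free energy of the section $\{\sigma\cdot\bn=R\}$ when the spike is critical.

\begin{lem}\label{lem:chaos}(Quadratic chaos of the planted state)
We have $F(a,\Rs)=f(a)$. For every $\delta_0>0$ there is $\kappa>0$ such that, for all $b$ close enough to $a$,
\[
F(b,R)\le f(b)-\kappa(b-a)^2\qquad\text{whenever }\delta_0\le|R|<1 .
\]
\end{lem}

\subsection{Proof of Theorem \ref{thm:T}, assuming the lemmas}
The upper bound follows from \eqref{eq:upper}. For the lower bound, it suffices to show that every limit $u$ in Theorem \ref{thm:SA} satisfies $\fm(D(a,\epsilon))\ge2c\epsilon^2$, with $c$ and $\epsilon_0$ independent of $u$.

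Fix $u$ and a small $\epsilon$. Let $h$ be the Poisson integral in $D=D(a,\epsilon)$ of the boundary values of $u$. Then $h$ is harmonic, $h\ge u$ in $D$, and by Jensen's formula
\begin{equation}\label{eq:jensen}
h(a)-f(a)=\int_0^\epsilon\fm(D(a,s))\,\frac{ds}s .
\end{equation}

\emph{Step 1: the spiked partition functions.} Let $Z_N^t$ be the partition function of \eqref{eq:spike} with $r'=r$. Fix $\beta\in D$. By \eqref{eq:pointwise} and Lemma \ref{lem:contig}, for each $t\in[0,y)$ and $\delta>0$ we have $|Z_N^t(\beta)|\le e^{N(h(\beta)+\delta)}$ with high probability. By Fubini's theorem, the set of $t\in[0,y]$ where this fails has measure $\op$. On the event in \eqref{eq:sup}, the function $t\mapsto Z_N^t(\beta)$ is within $e^{-KN}$ of a polynomial of degree $C_KN$ on $[0,y]$, for any given $K$. The Remez inequality \eqref{eq:remez} therefore gives
\begin{equation}\label{eq:allt}
\max_{0\le t\le y}\frac1N\log|Z_N^t(\beta)|\le h(\beta)+\op .
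\end{equation}

\emph{Step 2: the filter.} For $0<\eta<y/2$ and $k=2\lceil\eta N/2\rceil$, put $W(\sigma)=\nu(\sqrt r\,\sigma\cdot\bn)$ and
\[
S_N(\beta)=\sum_{j=0}^k(-1)^j\binom kjZ_N^{y-j/N}(\beta)=\int\big(1-e^{-\beta W(\sigma)}\big)^k\,e^{\beta(H_N(\sigma)+yNW(\sigma))}\,d\sigma .
\]
By \eqref{eq:allt} and Lemma \ref{lem:unif}, with high probability the subharmonic function
\[
\phi_N=\frac1N\log|S_N|-h-\eta
\]
is nonpositive on $\overline{D(a,\epsilon/2)}$. Here we used $\log2<1$.

\emph{Step 3: real temperatures.} For real $\beta$ the integrand of $S_N$ is nonnegative, since $k$ is even. Restrict the integral to a neighborhood of $\sigma\cdot\bn=\Rs$, where $W=\nu(q)$. By \eqref{eq:band} and Lemma \ref{lem:chaos},
\begin{equation}\label{eq:ata}
\phi_N(a)\ge f(a)-h(a)-C_1\eta-\op,\qquad C_1=1-\log(1-e^{-a\nu(q)}).
\end{equation}

Let $c_0$ be the constant of Lemma \ref{lem:hopf}, and put $M=(C_1+1)/c_0$. For $b$ near $a$, the quantity $\log|1-e^{-b\nu(\sqrt rR)}|$ is at most some $C_2>0$ for all $R$, and is at most $-M$ for $|R|\le\delta_0$, if $\delta_0$ is small enough. Take $\kappa$ from Lemma \ref{lem:chaos} for this $\delta_0$, and choose
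\[
\eta=c_1\epsilon^2,\qquad c_1=\frac{\kappa}{256(M+C_2)} .
\]
Let $\epsilon/16\le|b-a|\le\epsilon/8$. By \eqref{eq:band}, the region $|\sigma\cdot\bn|\le\delta_0$ contributes at most $f(b)-M\eta+\op$ to $\frac1N\log S_N(b)$. Its complement contributes at most
\[
f(b)-\kappa\epsilon^2/256+C_2\eta+\op=f(b)-M\eta+\op .
\]
These bounds are uniform in $b$ by \eqref{eq:sup}. Since $h\ge f$ on the real diameter, with high probability $\phi_N(b)\le-M\eta$ for all such $b$.

\emph{Step 4: conclusion.} Lemma \ref{lem:hopf}, with $\rho=\epsilon/2$, $s=\epsilon/16$ and $A=0$, gives $\phi_N(a)\le-c_0M\eta=-(C_1+1)\eta$. Comparing with \eqref{eq:ata}, we find $h(a)-f(a)\ge c_1\epsilon^2$. By \eqref{eq:jensen} and \eqref{eq:upper}, for any $\theta\in(0,1)$,
\[
c_1\epsilon^2\le\theta^2\epsilon^2+\fm(D(a,\epsilon))\log(1/\theta).
\]
Taking $\theta$ with $\theta^2\le c_1/2$ completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:contig}}
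This is a truncated second moment argument, of the kind used by Huang and Sellke \cite{HS}. Assume $t>0$. The field $\tilde H(x)=tH_N(\sqrt{r'}x)$, $x\in\Sp$, has mixture $\xi(s)=t^2\nu(r's)$. Since $t<y(r')$, we have $\xi<\Upsilon$ on $(0,1)$ and $\xi''(0)<1$. The likelihood ratio of $\P_{t,r'}$ is
\[
\int L_x\,dx,\qquad L_x=e^{\tilde H(x)-N\xi(1)/2}.
\]
Choose $\delta,c>0$ such that $\xi(R)\le(\frac12-c)R^2$ for $|R|\le\delta$. Let $\mathcal B_x$ be the event that $\int_{|x\cdot x'|\ge\delta}L_{x'}dx'\le1$.

When the spike is at $x$, the field $\tilde H(x')$ is shifted by $N\xi(x\cdot x')$. Apply \eqref{eq:band} to $\tilde H$, and use the test measure $\delta_{|R|}$ in \eqref{eq:CS}. The exponential rate of the integral defining $\mathcal B_x$ is then at most the supremum over $|R|\geq\delta$ of
\[
\xi(|R|)+\frac12\Big[\xi(1)-\xi(|R|)+\frac{|R|-R^2}{1-|R|}+\log(1-|R|)\Big]-\frac{\xi(1)}2=\frac{\xi(|R|)-\Upsilon(|R|)}2 .
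\]
This supremum is negative, so $\mathcal B_x$ holds with high probability when the spike is at $x$. The truncated ratio $\tilde L=\int L_x1_{\mathcal B_x}dx$ therefore satisfies $\E\tilde L\to1$. Also
\[
\E\tilde L^2\le1+\iint_{|x\cdot x'|<\delta}e^{N\xi(x\cdot x')}dx\,dx'\le C .
\]
Hence $\P_{t,r'}(\mathcal E_N)\le(1-\E\tilde L)+\sqrt{C\,\P(\mathcal E_N)}\to0$.\qed

\subsection{Proof of Lemma \ref{lem:chaos}}
Put $\chi=a(1-q)=y(r-q)$. Note that $a>y$ and $\Rs^2<q$. The relations $g'(q)=0$ and $g''(q)<0$ can be written as
\begin{equation}\label{eq:rel}
\chi^2\nu'(q)=q-\Rs^2,\qquad\chi^2\nu''(q)<1 .
\end{equation}

\emph{Step 1: the planted section is replica symmetric.} Consider \eqref{eq:psi} with $b=a$, $s=\Rs^2$ and $\mu=\delta_q$. On $[\Rs^2,q]$ the derivative
\[
\psi'(t)=a^2\nu'(t)-\frac{t-\Rs^2}{(1-q)^2}
\]
is convex. By \eqref{eq:rel} it vanishes at $q$ with negative slope, so it is positive on $[\Rs^2,q)$. For $t\ge q$ we have $a(1-t)\le y(r-t)$, and so
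\[
\psi''(t)=a^2\nu''(t)-(1-t)^{-2}\le(a/y)^2g''(t).
\]
Thus $\psi(t)-\psi(q)\le(a/y)^2g(t)<0$ for $t>q$. We conclude that $q$ is the unique maximizer of $\psi$, and that it is nondegenerate.

For $(b,R)$ near $(a,\Rs)$, the implicit function theorem gives a smooth solution $v=v(b,R)$, close to $q$, of
\begin{equation}\label{eq:v}
b^2(1-v)^2\nu'(v)=v-R^2 .
\end{equation}
The function $\psi$ associated with $\delta_v$ is critical at $v$. By continuity, and since it tends to $-\infty$ at $1$, it is maximal at $v$. So $\delta_v$ is the minimizer in \eqref{eq:CS}, and $F$ is smooth near $(a,\Rs)$, with
\begin{equation}\label{eq:F}
F(b,R)=by\,\nu(\sqrt rR)+\frac12\Big[b^2(1-\nu(v))+\frac{v-R^2}{1-v}+\log(1-v)\Big].
\end{equation}

\emph{Step 2: equality at $(a,\Rs)$.} Let $\mu=\frac ya\delta_0+(1-\frac ya)\delta_q$. Then $\hat\mu(t)=\frac ya(r-t)$ on $[0,q]$, and
\[
\mathcal P_{a,0}(\mu)=\frac12\Big[ay\,\nu(q)+a^2(1-\nu(q))+\frac ay\log\frac r{r-q}+\log(1-q)\Big].
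\]
Since $g(q)=0$,
\[
\frac ay\log\frac r{r-q}=ay\,\nu(q)+\frac{aq}{yr}=ay\,\nu(q)+\frac{q-\Rs^2}{1-q}.
\]
Hence $f(a)\le\mathcal P_{a,0}(\mu)=F(a,\Rs)\le f(a)$. This proves the first claim, and shows that $\mu_a=\mu$.

\emph{Step 3: varying the radius.} Since $F(b,R)\le F(b,|R|)$, we may assume that $R\ge\delta_0$. Put $\vartheta(w)=w\nu'(w)/\nu(w)$. Then $w\vartheta'(w)$ is the variance of $p$ under the weights $\gamma_p^2w^p/\nu(w)$. As the model is not pure, $\vartheta'>0$.

By nondegeneracy, $y(\cdot)$ is smooth near $r$. Differentiating \eqref{eq:y} at the minimizer gives $2ry'(r)=-y\,\vartheta(q)$. Consequently
\[
\frac{d}{dr'}\Big|_{r'=r}y(r')\nu(\sqrt{r'}R)=\frac{y\,\nu(\sqrt rR)}{2r}\big(\vartheta(\sqrt rR)-\vartheta(q)\big).
\]
This is at least $c|R-\Rs|$ in absolute value, and the second derivative in $r'$ is bounded uniformly in $R$. Use \eqref{eq:ineq} with $r'-r$ equal to a small multiple of this derivative. We obtain
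\begin{equation}\label{eq:q1}
f(b)-F(b,R)\ge c(R-\Rs)^2 .
\end{equation}
It thus remains to treat $R$ near $\Rs$.

\emph{Step 4: varying the section.} Since $F(b,R')\le f(b)$ for every $R'$, the choice $R'=R+c\,\partial_RF(b,R)$ gives, near $(a,\Rs)$,
\begin{equation}\label{eq:q2}
f(b)-F(b,R)\ge c\,|\partial_RF(b,R)|^2 .
\end{equation}
The expression \eqref{eq:F} is stationary in $v$, by \eqref{eq:v}. Writing $\chi(b)=b(1-v(b,\Rs))$, we get
\[
\partial_RF(b,\Rs)=b\Big(y\sqrt r\,\nu'(q)-\frac{\Rs}{\chi(b)}\Big).
\]
This vanishes at $b=a$, by Step 2 and \eqref{eq:q2}.

We claim that $\chi'(a)\ne0$. Otherwise, differentiating $\chi(b)^2\nu'(v)=v-\Rs^2$ and using \eqref{eq:rel} would give $\partial_bv=0$, and then $\chi'(a)=1-q\neq0$. Therefore
\[
|\partial_RF(b,R)|\ge c|b-a|-C|R-\Rs| .
\]
Together with \eqref{eq:q1} and \eqref{eq:q2}, this proves the lemma.\qed

\subsection{Proof of Proposition \ref{prop:ex}}
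We claim that for $r\in[1,2]$ the infimum in \eqref{eq:y} is attained at a unique point $s(r)>1/2$, that this minimum is nondegenerate, and that it is not approached as $s\to0$.

Consider case (1), allowing also $\lambda=0$. The ratio in \eqref{eq:y} tends to infinity at both endpoints, so its infimum is attained. Any minimizer is a zero of order at least two of $y(r)^2\nu(rs)-\Upsilon(s)$. All nonzero Taylor coefficients of this function are negative, except possibly those of degrees $p$ and $p+1$. By Descartes' rule of signs for power series, it has at most two zeros in $(0,1)$, counted with multiplicity. This gives uniqueness and nondegeneracy. At the minimizer,
\[
\frac{s\Upsilon'(s)}{\Upsilon(s)}=\frac{rs\,\nu'(rs)}{\nu(rs)}\ge3 .
\]
The left side is increasing in $s$ and is smaller than $3$ at $s=1/2$. Hence $s(r)>1/2$. In case (2), the claim follows from the case $\lambda=0$ by perturbation, uniformly in $r\in[1,2]$.

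The function $q(r)=rs(r)$ is continuous, with $q(1)<1<q(2)$. Let $r_\infty>1$ be the first point at which it equals $1$. For $r\in(1,r_\infty)$, Condition T holds at
\[
a(r)=y(r)\,\frac{r-q(r)}{1-q(r)} .
\]
This function is continuous on $[1,r_\infty)$ and tends to infinity at $r_\infty$. Moreover $a(1)=y(1)=\beta_c$, by the criterion \eqref{eq:psi} applied to $\delta_0$. So every $a>\beta_c$ is of this form.\qed

\appendix
\section{Auxiliary results}\label{sec:aux}

\subsection*{Three classical tools}
The \emph{Remez inequality} implies the following. If $P$ is a complex polynomial of degree at most $d$, and $B$ is a subset of an interval $L$ with $|B|\ge(1-\theta)|L|$, $\theta<1$, then
\begin{equation}\label{eq:remez}
\max_L|P|\le\Big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\Big)^d\sup_B|P| .
\end{equation}

The \emph{Carbery--Wright inequality} \cite{CW} states that a nonzero complex polynomial $P$ of degree at most $d$ in a standard Gaussian vector satisfies
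\begin{equation}\label{eq:CW}
\P\{|P|\le\theta\|P\|_2\}\le Cd\,\theta^{1/d},
\end{equation}
with $C$ independent of the dimension.

The \emph{localization lemma} \cite{LS} concerns two lower semicontinuous integrable functions on $\R^n$ with positive integrals. It provides a segment, and a nonnegative affine function $l$ on it, such that both functions have positive integrals over the segment with weight $l^{n-1}$.

\subsection*{Subharmonic functions}

\begin{lem}\label{lem:unif}
Let $S_N$ be random entire functions, possibly vector valued, such that $\|S_N\|\le e^{CN}$ on an open disc $D$ with high probability. Let $h$ be continuous on $D$. If $\frac1N\log\|S_N(\beta)\|\le h(\beta)+\op$ for almost every $\beta\in D$, then the same bound holds uniformly on compact subsets of $D$.
\end{lem}

\begin{proof}
By Fubini's theorem, the integral of $(\frac1N\log\|S_N\|-h)_+$ over any compact subset of $D$ is $\op$. Now apply the sub-mean inequality to $\log\|S_N\|$ on discs of a small fixed radius, and use the local uniform continuity of $h$.
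\end{proof}

\begin{lem}\label{lem:hopf}
There is a universal $c_0>0$ with the following property. Let $a\in\R$, and let $\phi$ be subharmonic in a neighborhood of $\overline{D(a,\rho)}$. Suppose that $\phi\le A$ on this disc, where $A\geq0$, and that $\phi\le0$ on its real diameter. Then for $0<s\le\rho/4$,
\[
\phi(a)\le\frac{As}{c_0\rho}+c_0s\int_{s\le|b-a|\le\rho/4}\frac{\phi(b)}{(b-a)^2}\,db .
\]
\end{lem}

\begin{proof}
We may take $a=0$ and $\rho=1$. Let $z$ lie in the upper half disc, with $|z|=s$. Seen from $z$, the harmonic measure of the half disc gives mass at most $Cs$ to the semicircle. On the diameter it has density
\[
\frac{\im z}\pi\Big(\frac1{|b-z|^2}-\frac1{|1-bz|^2}\Big).
\]
For $s\le|b|\le1/4$ we have $|b-z|\le2|b|$ and $|1-bz|\ge15/16$, so the density is at least $\im z/(8\pi b^2)$. Since $\phi\le0$ on the diameter,
\[
\phi(z)\le CAs+\frac{|\im z|}{8\pi}\int_{s\le|b|\le1/4}\frac{\phi(b)}{b^2}\,db .
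\]
The same holds in the lower half disc. Average over the circle $|z|=s$ and use the sub-mean inequality at $0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AL} P. M. Aronow and P. Lopatto. Overlap structure of mixed even $p$-spin models. arXiv:2609.17442.
\bibitem{BSZ} G. Ben Arous, E. Subag and O. Zeitouni. Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime. \emph{Comm. Pure Appl. Math.} 73 (2020). arXiv:1804.10573.
\bibitem{BLR} F. Bencs, K. Liu and G. Regts. On zeros and algorithms for disordered systems: mean-field spin glasses. arXiv:2507.15616.
\bibitem{Bre} H. Brezis. How to recognize constant functions. Connections with Sobolev spaces. \emph{Russian Math. Surveys} 57 (2002).
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001).
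\bibitem{Che} W.-K. Chen. The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron. J. Probab.} 18 (2013).
\bibitem{CP13} W.-K. Chen and D. Panchenko. An approach to chaos in some mixed $p$-spin models. \emph{Probab. Theory Related Fields} 157 (2013).
\bibitem{CP17} W.-K. Chen and D. Panchenko. Temperature chaos in some spherical mixed $p$-spin models. \emph{J. Stat. Phys.} 166 (2017).
\bibitem{CS} W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350 (2017).
\bibitem{Der} B. Derrida. The zeroes of the partition function of the random energy model. \emph{Physica A} 177 (1991).
\bibitem{Hor} L. H\"ormander. \emph{Notions of Convexity}. Birkh\"auser, 1994.
\bibitem{HS} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
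\bibitem{JT} A. Jagannath and I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.} 352 (2017).
\bibitem{KK} Z. Kabluchko and A. Klimovsky. Complex random energy model: zeros and fluctuations. \emph{Probab. Theory Related Fields} 158 (2014).
\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4 (1993).
\bibitem{NSV} F. Nazarov, M. Sodin and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. \emph{Israel J. Math.} 133 (2003).
\bibitem{OT} T. Obuchi and K. Takahashi. Partition-function zeros of spherical spin glasses and their relevance to chaos. \emph{J. Phys. A} 45 (2012). arXiv:1110.0942.
\bibitem{Pan} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{Riz} T. Rizzo. Ultrametricity between states at different temperatures in spin-glasses. arXiv:cond-mat/0207071.
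\bibitem{Sub17} E. Subag. The geometry of the Gibbs measure of pure spherical spin glasses. \emph{Invent. Math.} 210 (2017).
\bibitem{Sub24} E. Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.} 173 (2024). arXiv:1804.10576.
\bibitem{Tal} M. Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134 (2006).
\bibitem{SSK} The spherical Sherrington--Kirkpatrick model at complex temperatures: phase diagram and zero density. Preprint, arXiv:2612.22599.
\bibitem{ZCE} Zeros, chaos expansion and density of states of mean-field spin glasses up to the static transition. Preprint, arXiv:2612.49795.
\end{thebibliography}

\end{document}
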